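# On the computational complexities of totally unimodular, planar and Horn Quantified Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the constraint matrix governs the complexity of Quantified Integer Programming (QIP). First, we show that every quantified integer or linear program with bounded variables can be rewritten, in polynomial time, with a totally unimodular matrix. Totally unimodular QIP has been reported to be solvable in polynomial time; with bounded variables it is in fact **PSPACE-complete**. With $k\ge2$ quantifier blocks, the last one existential, it is complete for level $k-1$ of the polynomial hierarchy. Secondly, we prove two dichotomies in which right-hand sides and variable bounds are left free. For every set of permitted rows, QIP is in $\Pi_2^P$ or is **PSPACE-hard**. For every set of permitted columns, it is in **P** or is **PSPACE-hard**. Programs with two variables per constraint and Horn programs turn out to be $\Pi_2^P$-complete, even with no limit on alternations. Finally, we show that totally unimodular programs are polynomial-time solvable when no universal variable is bounded on both sides.

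## 1 Introduction

This paper asks which restrictions on the constraint matrix make Quantified Integer Programming (QIP) easier. A QIP is a game. An existential player **X** and a universal player **Y** fix integer variables in a prescribed order, with **Y** confined to given intervals. **X** wins if the resulting vector satisfies a system of linear inequalities. We call a program *boxed* if the variables of both players have explicit finite bounds. Boxed QIP is **PSPACE-complete**.

Without quantifiers, total unimodularity is the standard guarantee of tractability, whereas systems with two variables per constraint are **NP-complete**. We show that quantifiers reverse this order. Network flow constraints become as expressive as arbitrary ones. With two variables per constraint, a game of any length is decided by looking at two plays at a time.

Our main results are the following.

1. Every boxed program can be converted in polynomial time into an equivalent one whose matrix is the incidence matrix of a directed graph, or alternatively an interval matrix. The same conversion works over the integers and over the reals. Hence boxed totally unimodular QIP is **PSPACE-complete**.
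2. With $k\ge2$ blocks, the last one existential, boxed totally unimodular QIP is $\Sigma_{k-1}^P$-complete for odd $k$ and $\Pi_{k-1}^P$-complete for even $k$.
3. Every class of QIPs defined by listing the permitted columns is in **P** or is **PSPACE-hard**.
4. Every class defined by listing the permitted rows is in $\Pi_2^P$ or is **PSPACE-hard**. The maximal classes of the first kind are the planar (two variables per constraint), Horn and dual Horn programs. Each of these is $\Pi_2^P$-complete.
5. Totally unimodular programs are in **P** if every universal variable is partially bounded or unbounded.

Section 2 reviews earlier work. Section 3 treats totally unimodular programs, and Section 4 places them in the polynomial hierarchy (**PH**). Sections 5 and 6 prove the two dichotomies. Section 7 deals with infinite universal ranges, and Section 8 lists open questions.

## 2 Motivation and Related Work

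Our starting point is the paper of Wojciechowski et al. (2016). It motivates QIP through real-time scheduling and through flow problems with totally unimodular matrices, and it lists planar programs among the subclasses studied for tractability. It also asks whether each level of the **PH** can be represented by QIPs with limited alternation.

Chistikov and Haase (2017) showed that general QIP with $k$ blocks, the last one existential, is complete for level $k$, even with unbounded variables. This accounts for $\Sigma_1^P,\Pi_2^P,\Sigma_3^P,\dots$ A final universal block adds nothing, since it can be absorbed into the right-hand side. Section 4 supplies the remaining classes $\Pi_1^P,\Sigma_2^P,\Pi_3^P,\dots$

Quantifier elimination runs in polynomial time for the difference constraints of parametric dispatching (Gerber et al., 1995). Subramani (2005) states that QIPs with a totally unimodular matrix can be decided in polynomial time. By Theorem 3.3, this cannot hold for all such matrices unless **P** = **PSPACE**. Elimination does not preserve total unimodularity: removing $z$ from the rows $x_1+z$, $-z-x_2$, $x_1+z+x_2$ and $-z$ produces both $x_1-x_2$ and $x_1+x_2$.

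Hardness at the first level of the **PH** is known for closely related problems. These include negative cycles in mixed graphs (Arkin and Papadimitriou, 1985), weak controllability of temporal networks (Morris and Muscettola, 1999), and two-stage robust flows (Atamtürk and Zhang, 2007). We therefore do not regard the case $k=2$ of Theorem 4.1 as new. Grüne et al. (2026) obtain completeness at higher levels for multistage versions of problems that are already **NP-complete**. Our underlying problem is polynomial-time solvable. The construction uses the classical correspondence between cuts and quadratic 0/1 functions (Picard and Ratliff, 1975), with universal arcs supplying negative capacities.

The row dichotomy is modeled on that of Schaefer (1978). Kimura and Makino (2016) classified unquantified integer systems by sign pattern. Zhuk (2024) proved a $\Pi_2^P$ versus **PSPACE** dichotomy for quantified constraints over a fixed finite domain. His theorem does not cover ranges that are infinite or written in binary.

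We use the term *planar* as Wojciechowski et al. (2016) do. The polynomial algorithms of Liang et al. (2013) concern programs with two variables in total. With two variables per constraint, even the unquantified problem is **NP-complete** (Lagarias, 1985). Our upper bound builds on closure under minima (Jeavons and Cooper, 1995) and on the collapsibility method of Chen (2008), which assembles a strategy from plays in which **Y** deviates once from a default. With binary ranges, that method directly gives $\Sigma_3^P$. The additional step in Theorem 6.1 is that the deviations need not share a common default play.

## 3 QIP Over Totally Unimodular Matrices

We write a QIP as

$$Q_1v_1\ \dots\ Q_nv_n\quad \mathbf A\cdot\mathbf v\le\mathbf b, \tag{1}$$

where each $Q_i$ is $\exists$ or $\forall$, and the data are integers written in binary. The matrix $\mathbf A$ has a column for every variable of either player.

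Each variable has a *range*, which is a nonempty interval of integers. Ranges are not counted as part of $\mathbf A$. Universal ranges are finite until Section 7, while existential ranges may be infinite. A boxed QIP is a game with polynomially many moves of polynomial length, so boxed QIP is in **PSPACE**. Reading (1) over the reals gives a Quantified Linear Program (QLP).

A matrix is *totally unimodular* if every square submatrix has determinant $0$ or $\pm1$. Two kinds of programs have this property (Schrijver, 1987).

- In a *flow program*, the variables are the arcs of a loopless directed multigraph. Each node $i$ has one constraint, saying that its inflow minus its outflow is at most $b_i$. We write $t(e)$ and $h(e)$ for the tail and head of arc $e$.
- In an *interval program*, the columns can be ordered so that each row is, up to sign, a sum of consecutive variables. This order need not be the quantifier order.

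### 3.1 Flow programs

One universal move followed by one existential move lets a network enforce a large family of inequalities of our choice.

**Lemma 3.1** *Let $F$ be a set of arcs on a node set $V$, carrying values $x_e$ with $|x_e|\le U$ for an integer $U$. Let $\mathbf E$ be an integer matrix with columns indexed by $V$, and let $\mathbf d\in\mathbb Z^V$. In polynomial time one can add arcs with bounded variables $\mathbf y,\mathbf z$, and choose $\mathbf b\in\mathbb Z^V$, so that the following are equivalent for every such real $\mathbf x$.*

*(a) For every $\mathbf s\in\{0,1\}^V$ with $\mathbf E\cdot\mathbf s=\mathbf 0$,*
$$\sum_{e\in F}x_e\,(s_{h(e)}-s_{t(e)})\le\mathbf d\cdot\mathbf s. \tag{2}$$

*(b) For every real $\mathbf y$ in its range there is a real $\mathbf z$ in its range such that the net inflow at each node $i$ is at most $b_i$.*

*For integral $\mathbf x$, the equivalence also holds with $\mathbf y$ and $\mathbf z$ integral. All new numbers are polynomially bounded in $U$, $|F|$, the dimensions of $\mathbf E$, and the magnitudes of the entries of $\mathbf E$ and $\mathbf d$.*

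**Proof:** Let $L(\mathbf s)$ be the left side of (2). Put
$$M=U\cdot|F|+\|\mathbf d\|_1,\qquad q(\mathbf s)=\mathbf d\cdot\mathbf s+M\cdot\|\mathbf E\cdot\mathbf s\|_2^2 .$$
If $\mathbf E\cdot\mathbf s\ne\mathbf 0$, then $q(\mathbf s)\ge U\cdot|F|\ge L(\mathbf s)$. Thus (a) says that $L(\mathbf s)\le q(\mathbf s)$ for all $\mathbf s\in\{0,1\}^V$.

The polynomial $q$ has no constant term. Order the nodes, and use $s_i^2=s_i$ and $s_is_j=s_i-s_i(1-s_j)$ to write
$$q(\mathbf s)=\sum_i b_is_i+\sum_{i<j}c_{ij}\,s_i(1-s_j)$$
with integer coefficients. This defines $\mathbf b$. Add arcs as follows.

1. If $c_{ij}>0$, add an arc from $i$ to $j$ with existential variable $z_{ij}\in[0,c_{ij}]$.
2. If $c_{ij}<0$, add an arc from $j$ to $i$ with universal variable $y_{ij}\in[0,-c_{ij}]$.

Fix $\mathbf x$ and $\mathbf y$. By the supply-demand form of the max-flow min-cut theorem (Gale, 1957), a suitable $\mathbf z$ exists if and only if the surplus of every node set is at most the capacity of the $\mathbf z$-arcs leaving it. For the set with indicator vector $\mathbf s$, this condition reads
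$$L(\mathbf s)+\sum_{c_{ij}<0}y_{ij}(s_i-s_j)-\sum_ib_is_i\ \le\ \sum_{c_{ij}>0}c_{ij}\,s_i(1-s_j). \tag{3}$$
If $\mathbf x$ and $\mathbf y$ are integral, then $\mathbf z$ can be chosen integral.

Statement (b) therefore says that (3) holds for all $\mathbf y$ and all $\mathbf s$. For fixed $\mathbf s$, the maximum of $y_{ij}(s_i-s_j)$ is $-c_{ij}\,s_i(1-s_j)$, and it is attained at an integer endpoint. Substituting these maxima turns (3) into $L(\mathbf s)\le q(\mathbf s)$. □

**Theorem 3.1** *Every boxed program can be converted in polynomial time into a boxed flow program with the same truth value over the integers and the same truth value over the reals. The new quantifier string is the old one followed by three blocks $\exists\,\forall\,\exists$.*

**Proof:** We first make all coefficients $0$ or $\pm1$. For each variable $v$ put $v^{(0)}=v$, and introduce variables satisfying
$$\tilde v^{(j)}=v^{(j)},\qquad v^{(j+1)}=v^{(j)}+\tilde v^{(j)}$$
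for $j$ up to the bit length of the coefficients. Write each equation as two inequalities. The new variables are determined by $v$, with $v^{(j)}=2^jv$, so they can be given finite ranges. Quantify them existentially at the end. Replace each term $a\cdot v$ by the signed sum of those $v^{(j)}$ that occur in the binary expansion of $|a|$.

Let $\mathbf A'\cdot\mathbf x\le\mathbf b'$ be the resulting system. Create a node $j$ for each row, and two nodes $k^-,k^+$ for each column. Let $x_k$ be an arc from $k^-$ to $k^+$. Let $\mathbf E\cdot\mathbf s=\mathbf 0$ consist of the equations
$$s_{k^+}-s_{k^-}=\sum_jA'_{jk}\,s_j\qquad\text{for every column }k. \tag{4}$$
Put $d_j=b'_j$ on row nodes, and let $\mathbf d$ vanish elsewhere.

For a solution of (4), inequality (2) becomes $\sum_js_j(\mathbf A'\cdot\mathbf x)_j\le\sum_js_jb'_j$, which is a sum of rows. Every single row arises in this way, because $s_{k^+}-s_{k^-}$ can take each value in $\{0,\pm1\}$. Hence statement (a) of Lemma 3.1 is equivalent to $\mathbf A'\cdot\mathbf x\le\mathbf b'$. Replace the system by statement (b). □

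**Corollary 3.1** *Some flow program with quantifier string $\exists\,\forall\,\exists$ is true over the reals and false over the integers.*

**Proof:** Apply Theorem 3.1 to $\exists v\in[0,1]\ \ 2v=1$. □

### 3.2 Interval programs

Interval programs describe consecutive durations on a time line, subject to bounds on the separation between events.

**Theorem 3.2** *Theorem 3.1 also holds for interval programs, with two further blocks $\forall\,\exists$.*

**Proof:** It suffices to convert a boxed flow program with arc set $F$ and $|x_e|\le U$. An isolated node gives a constant constraint, so we may assume there is none. Put $M=U\cdot|F|+\|\mathbf b\|_1$.

We build a system of difference constraints on a potential $\pi$. An edge from $p$ to $q$ of length $c$ stands for $\pi(q)-\pi(p)\le c$. Such a system is feasible if and only if it has no negative simple cycle.

1. For each $e\in F$, take two new points $p_e,q_e$ and a universal variable $y_e\in[-M,M]$. Require $\pi(q_e)-\pi(p_e)=x_e+y_e$. This gives two edges, which we call *rods*. The rod $p_e\to q_e$ has length $x_e+y_e$ and is assigned to node $t(e)$. The rod $q_e\to p_e$ has the opposite length and is assigned to $h(e)$.
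2. For each node $i$, order its rods cyclically. Join the end of each rod to the start of the next by a *link* of length $M$. Add $b_i$ to the length of one of these links. Call the resulting cycle $C_i$.

Every point has exactly one outgoing rod and one outgoing link. The two rods of an arc form a cycle of length zero. Any other simple cycle has no two consecutive rods, so it has at least as many links as rods.

If it has more links than rods, its length is at least $M-U\cdot|F|-\|\mathbf b\|_1=0$. If it has equally many, then rods and links alternate, and the cycle is some $C_i$. The minimum length of $C_i$ over all $\mathbf y$ is attained at integer endpoints and equals
$$b_i+\sum_{t(e)=i}x_e-\sum_{h(e)=i}x_e .$$
Thus a potential exists for every $\mathbf y$ if and only if $\mathbf x$ satisfies the flow constraints.

Number the arcs $1,\dots,|F|$ and put $z_e=\pi(p_{e+1})-\pi(q_e)$ for $e<|F|$. In the column order $x_1,y_1,z_1,x_2,y_2,z_2,\dots$, each difference of potentials is, up to sign, a sum of consecutive variables. The link constraints therefore form an interval program, to whose quantifier string we append $\forall\mathbf y\,\exists\mathbf z$.

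When the system is feasible, shortest paths give a potential that is integral for integral data. Its differences are bounded by the sum of the absolute edge lengths. Hence $\mathbf z$ can be given explicit finite ranges. □

### 3.3 Complexity of totally unimodular QIP

**Theorem 3.3** *Boxed totally unimodular QIP is* **PSPACE-complete**. *It is hard for interval programs, and also for flow programs with 0/1 variables on graphs whose pathwidth is at most an absolute constant.*

**Proof:** Theorems 3.1 and 3.2 give everything except the last claim. Atserias and Oliva (2014) proved that, for some constant $w$, quantified CNF formulas remain **PSPACE-hard** when the graph joining variables that share a clause has a path decomposition with bags of size at most $w$. For fixed $w$, such a decomposition can be found in polynomial time.

Give each bag its own 0/1 copy of each variable in it. The first copy of a variable keeps the original quantifier, and the others are existential and come last. Equate copies in consecutive bags. Write each clause as the usual inequality, on the copies in one bag that contains it. All coefficients are now $0$ or $\pm1$.

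Apply construction (4). Group the nodes into layers by bag, assigning the rows of each equality to the earlier of its two bags. A bag supports at most $3^w$ distinct clauses, so each layer has bounded size. Lemma 3.1 joins two nodes only if they occur in a common equation of (4). Hence all arcs run within a layer or between adjacent layers, and the pathwidth is bounded.

All capacities are polynomially bounded. Replace each new arc of capacity $c$ by $c$ parallel 0/1 arcs in the same block. □

## 4 Totally Unimodular QIP and the PH

When the number of blocks is fixed, total unimodularity saves exactly one level.

**Theorem 4.1** *Fix $k\ge2$. Boxed totally unimodular QIP with $k$ alternating blocks, the last one existential, is $\Sigma_{k-1}^P$-complete for odd $k$ and $\Pi_{k-1}^P$-complete for even $k$. Hardness holds for flow programs with 0/1 variables.*

**Proof:** The first $k-1$ blocks range over strings of polynomial length. Once they are fixed, a totally unimodular integer program remains, and linear programming decides it. This proves membership.

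For hardness, consider Boolean sentences with $k-1$ blocks of the form
$$\mathbf Q\,\mathbf x\ \forall\mathbf w\ \ \neg\phi(\mathbf x,\mathbf w),$$
where $\phi$ is in 3CNF and $\mathbf Q\,\mathbf x$ denotes the first $k-2$ blocks. These are complete for the stated class (Stockmeyer, 1977; Wrathall, 1977).

Create a node $o$, nodes $i$ and $\bar i$ for the two literals of each variable of $\phi$, and nodes $C',C''$ for each clause $C$. Let $\mathbf E\cdot\mathbf s=\mathbf 0$ consist of
$$s_i+s_{\bar i}=s_o,\qquad\sum_{\ell\in C}s_\ell=s_o+s_{C'}+s_{C''}.$$
The only 0/1 solution with $s_o=0$ is $\mathbf 0$. The solutions with $s_o=1$ encode exactly the satisfying assignments of $\phi$.

Let $I$ index the variables $\mathbf x$. For $i\in I$, make $x_i\in\{0,1\}$ an arc from $\bar i$ to $i$. Choose $\mathbf d$ so that (2) reads
$$\sum_{i\in I}x_i(s_i-s_{\bar i})\le\sum_{i\in I}s_i-s_o .$$
This holds for $\mathbf s=\mathbf 0$. For $s_o=1$ it becomes $\sum_{i\in I}(x_i+s_i-2x_is_i)\ge1$, which says that $\mathbf x$ and $\mathbf s$ differ somewhere on $I$.

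So statement (a) of Lemma 3.1 says that no satisfying assignment extends $\mathbf x$. We may therefore replace $\forall\mathbf w\ \neg\phi$ by statement (b), obtaining $k$ blocks. Splitting arcs as before makes all variables 0/1. □

Theorems 6.1 and 6.2 of Wojciechowski et al. (2016) give hardness of general boxed QIPs for the other classes of the hierarchy, and membership is immediate for boxed programs. Thus every $\Sigma_j^P$ and every $\Pi_j^P$ with $j\ge1$ has a complete class of boxed QIPs with a fixed pattern of blocks.

## 5 Column-restricted variants

The *type* of a row or column is the multiset of its nonzero entries. In this section and the next we fix a set of permitted types. The quantifiers, the ranges and the right-hand side remain arbitrary. If the set of types is infinite, we treat the restriction as a promise on the input.

**Theorem 5.1** *Let $\Delta$ be any set of types, and consider QIPs whose columns have types in $\Delta$. If no type in $\Delta$ has entries of both signs, the problem is in* **P**. *Otherwise it is* **PSPACE-hard**, *and* **PSPACE-complete** *for boxed programs.*

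**Proof:** Suppose that no column has both signs. Moving a variable in one direction then weakly decreases every row. So **Y** always takes the endpoint that increases the rows, and **X** takes the opposite one. If the endpoint wanted by **X** is infinite, a sufficiently extreme constant satisfies all rows containing that variable, and we delete those rows. It remains to evaluate the other rows.

Now suppose that some type contains $a>0$ and $-a'<0$. Take a 0/1 flow program from Theorem 3.3. For each arc $e$, add a final existential variable $\bar x_e\in\{0,1\}$ and an *arc row* $-x_e-\bar x_e\le-1$. In the row of $t(e)$, replace $-x_e$ by $\bar x_e-1$. The best choice for **X** is $\bar x_e=1-x_e$, so the truth value is unchanged.

Each column now has one entry $1$ in a node row and one entry $-1$ in an arc row. Multiply the node rows by $a$ and the arc rows by $a'$. Put any further entries of the type into separate new rows, with right-hand sides large enough to make them vacuous. □

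## 6 Row-restricted variants

A row of $\mathbf A\cdot\mathbf v\le\mathbf b$ is

- *planar* if it has at most two nonzero entries,
- *Horn* if it has at most one negative entry,
- *dual Horn* if it has at most one positive entry.

A program, or a set of types, has one of these properties if all its rows do. Negating all variables exchanges Horn and dual Horn, so we only treat the former.

### 6.1 Two plays suffice

Let the universal variables be $y_1,\dots,y_m$, with ranges $[l_i,u_i]$. Let $R$ be the set of integer vectors that satisfy all constraints and all ranges. The *scenario* of a vector is its restriction to the universal variables. We write $\mathbf u[i\leftarrow t]$ for $\mathbf u$ with its $i$th entry replaced by $t$.

**Theorem 6.1** *A planar or Horn QIP holds if and only if both of the following conditions are met.*

*(i) Some $\mathbf q\in R$ has scenario $\mathbf l$.*

*(ii) For every $i$ and every integer $t\in[l_i,u_i]$, there are $\mathbf p^{i,t},\mathbf r^{i,t}\in R$, with scenarios $\mathbf u$ and $\mathbf u[i\leftarrow t]$ respectively, that agree on all variables preceding $y_i$.*

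**Proof:** A winning strategy produces such vectors when played against the stated scenarios. For the converse, assume (i) and (ii). The case $m=0$ is immediate, so let $m\ge1$. Define a coordinatewise operation by
$$\mathbf v\wedge\mathbf v'=\begin{cases}\min(\mathbf v,\mathbf v')&\text{in the Horn case},\\ \operatorname{median}(\mathbf v,\mathbf v',\mathbf q)&\text{in the planar case}.\end{cases}$$

We check that $R$ is closed under $\wedge$. Ranges are clearly preserved.

For a Horn row, take the argument in which the variable with negative coefficient is smaller, or either argument if there is no such variable. No term of the row is larger at the minimum than at that argument.

For a planar row, each of the two terms is at least its value at the median for two of the three arguments. Some argument therefore dominates the median in both terms, and that argument satisfies the row.

In each coordinate, $\wedge$ is commutative, associative and idempotent. In the planar case it is the meet in the order on $\mathbb Z$ that increases away from the corresponding coordinate of $\mathbf q$. On universal coordinates it is the minimum in both cases, since $\mathbf q$ has scenario $\mathbf l$.

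Let $\mathbf p^*$ be the meet of the finitely many vectors $\mathbf p^{i,t}$. For a scenario $\mathbf y$, put
$$\sigma(\mathbf y)=\mathbf p^*\wedge\mathbf r^{1,y_1}\wedge\dots\wedge\mathbf r^{m,y_m}.$$
This vector lies in $R$ and has scenario $\mathbf y$.

Suppose that a variable $v$ precedes $y_i$. Then for every $t$,
$$p^*_v\wedge r^{i,t}_v=p^*_v\wedge p^{i,t}_v=p^*_v .$$
So the factor $\mathbf r^{i,y_i}$ has no effect on coordinate $v$. Hence $\sigma(\mathbf y)_v$ depends only on the universal variables before $v$, and $\sigma$ is a winning strategy. □

**Corollary 6.1** *Planar QIP and Horn QIP are in $\Pi_2^P$. Planar programs with entries in $\{0,\pm1\}$ are in* **P**, *and so are Horn programs whose negative entries all equal $-1$.*

**Proof:** Condition (i) is an integer program of polynomial size, and so is (ii) for each pair $(i,t)$. Integer programming is in **NP**, even with unbounded variables (Schrijver, 1987). This gives the first claim.

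For the other claims, fix $i$ and regard $t$ as a variable of the system in (ii). This system consists of bounds and copies of the original rows. We show that its feasible values of $t$ form an interval of integers and that feasibility is decidable in polynomial time. It then suffices to test (i), together with (ii) for $t=l_i$ and $t=u_i$.

In the planar case, Fourier-Motzkin elimination is exact over $\mathbb Z$, because all bounds on the eliminated variable are integer-valued. It produces rows of the same kind, together with rows $\pm2v\le c$, which round to bounds. So the projection onto $t$ is an interval. Integer feasibility of such systems is in **P** (Jaffar et al., 1994).

In the Horn case, rounding a real solution down gives an integer solution. Indeed, if $\sum_ja_jv_j-b\le v_0$ with integers $a_j\ge0$, then $\sum_ja_j\lfloor v_j\rfloor-b\le\lfloor v_0\rfloor$. Rows without a negative entry and integer bounds are also preserved. Thus the feasible values of $t$ are the integers in a real interval, and linear programming decides feasibility. □

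### 6.2 A matching lower bound

We encode truth values by residues, following Stockmeyer and Meyer (1973). The difficulty is that a constraint may mention only two variables, yet each clause must read the choices of both players. We store both choices in one integer, at different scales.

**Theorem 6.2** *Boxed QIP is $\Pi_2^P$-hard for programs with quantifier string $\forall\,\exists$, a single universal variable, and constraints of the form $a\cdot v-a'\cdot v'\le c$ with $a,a'>0$. Hence planar, Horn and dual Horn QIP are $\Pi_2^P$-complete.*

**Proof:** Take a $\forall\exists$ 3CNF sentence on $n$ variables, with three distinct variables in each clause. Let $p_1,\dots,p_n$ be the first $n$ primes. Put $B=\prod_ip_i$ and $K=3B^2$. The program begins with
$$\forall y\in[0,B-1]\ \ \exists z\qquad0\le z-K\cdot y\le B-1 .$$
Write $k=z-Ky$. Let $\rho_i=y\bmod p_i$ if variable $i$ is universal, and $\rho_i=k\bmod p_i$ if it is existential. Call variable $i$ true when $\rho_i=0$. By the Chinese Remainder Theorem, each player can produce any assignment to their own Boolean variables.

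Put $\theta_i=1/(Kp_i)$ for universal $i$, and $\theta_i=1/p_i$ for existential $i$. Since $p_i$ divides $K$, in both cases
$$\theta_iz\equiv\rho_i/p_i+\varepsilon_i\pmod1,\qquad0\le\varepsilon_i<1/(3B).$$
For a clause $C$, let $\theta_C=\sum_{i\in C}\theta_i$ and $N=\prod_{i\in C}p_i\le B$. Let $r\in\{0,\dots,N-1\}$ be the residue of $\sum_{i\in C}\rho_iN/p_i$ modulo $N$. The fractional part of $\theta_Cz$ lies in $[r/N,(r+1)/N)$. Moreover, the triples $(\rho_i)_{i\in C}$ correspond bijectively to the values of $r$.

For each value $r'$ whose triple falsifies $C$, add a new existential variable $w$ and the constraints
$$\frac{r'+1}{N}\le\theta_C\,z-w<\frac{r'}{N}+1 .$$
Such an integer $w$ exists exactly when $r\ne r'$. Since $N\le p_n^3$, there are polynomially many of these constraints.

Multiplying by $KN$ gives integer data, so the strict inequality can be made weak. Every constraint then has the required form. The ranges $[0,KB]$ for $z$ and $[-2,3KB]$ for each $w$ suffice. The program holds exactly when the Boolean sentence does.

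These rows are planar, Horn and dual Horn at once, so Corollary 6.1 gives completeness. □

A single coefficient of magnitude 2 already takes Horn programs from **P** to the second level.

**Corollary 6.2** *QIP with row types $\{1,1,-1\}$ and $\{1,-2\}$ is $\Pi_2^P$-complete.*

**Proof:** Both types are Horn. Consider a constraint $av-a'v'\le c$ from Theorem 6.2, with $|v|\le U$. For integers $v,v'$ and any real $\delta$ with $|\delta|<1/(2a')$, it is equivalent to $v'\ge(av-c-\frac12)/a'+\delta$.

Take the least $h$ with $2^h>a'(U+1)$. Let $\hat a\ge1$ and $\hat c$ be nearest integers to $2^ha/a'$ and $2^h(c+\frac12)/a'$. The rounding error in $(\hat av-\hat c)/2^h$ is at most $(U+1)/2^{h+1}<1/(2a')$. So the constraint is equivalent to $\hat av-\hat c\le2^hv'$.

Rows of type $\{1,1,-1\}$ force a new variable to be at least the sum of two others. With one summand fixed to zero, they also provide copies. By binary expansion, they force $t_0\ge\hat av$, with equality attainable. Finish with
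$$t_0-2t_1\le\hat c,\qquad t_{j-1}-2t_j\le0\quad(2\le j\le h),$$
where $t_h$ is $v'$. All new variables are existential and come last. These rows can be satisfied exactly when $v'\ge\lceil(\hat av-\hat c)/2^h\rceil$. □

### 6.3 The classification

Let QIP($\Gamma$) consist of the QIPs whose rows have types in $\Gamma$. Call $\Gamma$ *sign-defined* if membership depends only on the numbers of positive and negative entries.

**Theorem 6.3** *Let $\Gamma$ be any set of types.*

1. *If $\Gamma$ is neither planar, nor Horn, nor dual Horn, then QIP($\Gamma$) is* **PSPACE-hard**, *and* **PSPACE-complete** *for boxed programs.*
2. *Otherwise QIP($\Gamma$) is in $\Pi_2^P$. Furthermore:*
   - *(a) If all entries in $\Gamma$ are $\pm1$, it is in* **P**.
   - *(b) If the types with two or more entries are all entirely positive, or all entirely negative, it is in* **P**.
   - *(c) If $\Gamma$ is sign-defined and (b) does not apply, it is $\Pi_2^P$-complete.*

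**Proof:** We may use any part of a permitted type, by giving the remaining coefficients to fresh variables with range $\{0\}$.

In case 1, we thus have a row with two positive entries, a row with two negative entries, and a row with three entries. On 0/1 variables, the inequality
$$\sum_ja_jv_j\le\sum_j\max(a_j,0)-1$$
excludes exactly one assignment, so it expresses a clause. The first two rows express $\neg v\vee\neg v'$ and $v\vee v'$. Together they define a complement for each variable, which we quantify existentially at the end. With complements available, the third row expresses every clause on three distinct variables. This reduces quantified 3SAT to boxed QIP($\Gamma$).

In case 2, the upper bound and (a) follow from Corollary 6.1.

For (b), absorb each single-entry row on an existential variable into its range, and check each single-entry row on a universal variable directly. Reject if a range becomes empty or a check fails. No remaining column has both signs, so Theorem 5.1 applies.

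For (c), suppose first that some type has both signs. Then all the constraints of Theorem 6.2 are available. Otherwise $\Gamma$ has an entirely positive type and an entirely negative type, each with at least two entries. These express $v'+\bar v'=0$ for a final existential variable $\bar v'$. We then write $av-a'v'\le c$ as $av+a'\bar v'\le c$. □

## 7 Partially bounded and unbounded variants

Wojciechowski et al. (2016) also let universal variables range over a half-line or over all of $\mathbb Z$. We do not use their claim that these variants capture Presburger Arithmetic, whose proof needs a constant that dominates unbounded variables.

Over the reals, both variants are in **P** (Ruggieri et al., 2014; Wojciechowski et al., 2015). Over the integers, infinite ranges can be removed by periodicity, a phenomenon that also underlies the work of Chistikov and Haase (2017). We need a version that leaves the matrix unchanged.

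**Lemma 7.1** *Given a program with some infinite universal ranges, one can in polynomial time either conclude that it is false, or replace each infinite universal range by $N$ consecutive integers without changing its truth value. If the matrix is totally unimodular, one can take $N=1$.*

**Proof:** For this proof, include the bounds on existential variables among the rows of $\mathbf A$. This preserves total unimodularity. Let $\epsilon\in\{1,-1\}$ be a direction in which the range of $y_i$ is infinite. Consider the linear system
$$\mathbf A\cdot\mathbf d\le\mathbf 0,\qquad d_{y_i}=\epsilon,\qquad d_v=0\ \text{ if }v\text{ precedes }y_i\text{ or is another universal variable}. \tag{5}$$

If the program holds, then (5) is feasible. To see this, fix the other universal variables and let $y_i$ tend to infinity in direction $\epsilon$. The responses of a winning strategy agree before $y_i$. They therefore lie in a polyhedron on which $\epsilon y_i$ is unbounded above and the coordinates set to zero in (5) are constant. A suitable recession direction of this polyhedron solves (5).

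Solve all the systems (5), and reject if one is infeasible. Otherwise let $N$ be a common denominator of the solutions $\mathbf d^{i,\epsilon}$, of polynomial bit length. In the totally unimodular case, integral solutions can be found in polynomial time, so $N=1$. Restrict each infinite universal range to $N$ consecutive values, starting at its finite endpoint if it has one.

This restriction can only help **X**. Conversely, let $\sigma$ win the restricted game. Write each move in an infinite range as $y_i=r_i+\epsilon_ik_iN$, where $r_i$ lies in the restricted range, $\epsilon_i$ is an infinite direction, and $k_i\ge0$ is an integer. For finite ranges put $r_i=y_i$. Then
$$\sigma(\mathbf r)+\sum_ik_iN\,\mathbf d^{i,\epsilon_i}$$
is integral, satisfies the constraints, and has scenario $\mathbf y$. By (5), none of its coordinates depends on a later move. □

**Theorem 7.1** *Totally unimodular programs in which no universal variable is bounded on both sides can be decided in polynomial time. The upper bounds in case 2 of Theorem 6.3 remain valid when universal ranges may be infinite.*

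**Proof:** In the first case, Lemma 7.1 fixes every universal variable and leaves a totally unimodular integer program. In the second, it leaves a program with the same rows and finite universal ranges. □

The hardness in Theorem 3.3 therefore depends on **Y** being bounded on both sides.

## 8 Conclusion

We have shown that total unimodularity does not simplify boxed quantified programs when alternation is unlimited, over either the integers or the reals. For a fixed number of blocks, it lowers the complexity of boxed QIP by exactly one level of the **PH**. Among restrictions on individual rows, exactly the planar, Horn and dual Horn conditions avoid **PSPACE**-hardness, unless $\Pi_2^P$ = **PSPACE**. Among restrictions on individual columns, any permitted column with both signs already gives **PSPACE**-hardness.

Two questions remain open. For finite sets of row types with entries other than $\pm1$, Theorem 6.3 does not always determine the exact complexity inside $\Pi_2^P$. Also, Theorem 3.3 covers networks of some constant pathwidth but leaves the complexity of series-parallel networks undetermined.

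## References

E.M. Arkin and C.H. Papadimitriou. On negative cycles in mixed graphs. *Operations Research Letters*, 4(3):113–116, 1985.

A. Atamtürk and M. Zhang. Two-stage robust network flow and design under demand uncertainty. *Operations Research*, 55(4):662–673, 2007.

A. Atserias and S. Oliva. Bounded-width QBF is PSPACE-complete. *Journal of Computer and System Sciences*, 80(7):1415–1429, 2014.

H. Chen. The complexity of quantified constraint satisfaction: Collapsibility, sink algebras, and the three-element case. *SIAM Journal on Computing*, 37(5):1674–1701, 2008.

D. Chistikov and C. Haase. On the complexity of quantified integer programming. In *ICALP 2017*, LIPIcs 80, pages 94:1–94:13, 2017.

D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

R. Gerber, W. Pugh, and M. Saksena. Parametric dispatching of hard real-time tasks. *IEEE Transactions on Computers*, 44(3):471–479, 1995.

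C. Grüne, B. Johannes, J.B. Orlin, and L. Wulf. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350, 2026.

J. Jaffar, M.J. Maher, P.J. Stuckey, and R.H.C. Yap. Beyond finite domains. In *Principles and Practice of Constraint Programming*, pages 86–94, 1994.

P.G. Jeavons and M.C. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339, 1995.

K. Kimura and K. Makino. Trichotomy for integer linear systems based on their sign patterns. *Discrete Applied Mathematics*, 200:67–78, 2016.

J.C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM Journal on Computing*, 14(1):196–209, 1985.

Z. Liang, K. Subramani, and J. Worthington. Polynomial time certifying algorithms for the planar quantified integer programming problem. *Journal of Logic and Computation*, 23(5):1017–1033, 2013.

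P. Morris and N. Muscettola. Managing temporal uncertainty through waypoint controllability. In *IJCAI*, 1999.

J.-C. Picard and H.D. Ratliff. Minimum cuts and related problems. *Networks*, 5:357–370, 1975.

S. Ruggieri, P. Eirinakis, K. Subramani, and P. Wojciechowski. On the complexity of quantified linear systems. *Theoretical Computer Science*, 518:128–134, 2014.

T.J. Schaefer. The complexity of satisfiability problems. In *STOC*, pages 216–226, 1978.

A. Schrijver. *Theory of Linear and Integer Programming*. John Wiley and Sons, 1987.

L.J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1977.

L.J. Stockmeyer and A.R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9, 1973.

K. Subramani. Tractable fragments of Presburger arithmetic. *Theory of Computing Systems*, 38(5):647–668, 2005.

P. Wojciechowski, P. Eirinakis, and K. Subramani. Analyzing restricted fragments of the theory of linear arithmetic. *Annals of Mathematics and Artificial Intelligence*, 2015. DOI: 10.1007/s10472-015-9489-z.

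P. Wojciechowski, K. Subramani, and P. Eirinakis. On the computational complexities of Quantified Integer Programming variants. In *ISAIM*, 2016.

C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3:23–33, 1977.

D. Zhuk. $\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem. arXiv:2404.03844, 2024.
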